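# Identifiability and Generalizability from Experts with Unknown Beliefs in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) can recover a reward from several experts, provided that the transition matrices with which they plan are known. For exogenous variables such as prices or weather, this amounts to knowing what each expert believes about the future. We show that this knowledge is not needed. In tabular MDPs, we let each expert have an unknown belief about the exogenous variable, an unknown discount factor and an unknown temperature, and we impose no parametric form on the common reward. If actions matter in every state and the controlled dynamics satisfy a rank condition, finitely many experts generically determine all of these, up to a common scale and to reward changes that affect no policy.

For a large class of MDPs we find the sharp threshold. With $n$ controlled states, $m$ exogenous values and controlled dynamics of maximal rank, $k$ experts suffice if $k(n-m-1)>2(n-1)$, and they leave a continuum of rewards if $k(n-m-1)<2(n-1)$. Thus two experts are not enough. Three are enough when $n>3m$, and recovery is then in closed form. Finally, we prove that a single expert who learns reveals its discount factor, its reward up to shaping, and its entire belief process, without any parametric model of the beliefs.

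## 1 Introduction

A reward function is useful because it predicts behavior in situations that have not been observed. One policy does not determine it [3]. The results of [1, 2] offer a remedy: observe experts who share a reward but differ in their dynamics or discount factors, and solve a linear system. Rolland et al. [1] give the rank conditions under which the solution is unique, or at least generalizes to a new environment.

The coefficients of this system are the transition matrices that the experts use when they plan. Some of these are easy to know. A firm knows how investment changes its capital, and so does the analyst. The exogenous variables that [1] singles out as typical of economics and finance are different. Two firms facing the same demand may hold very different views of its future, and no record of realized demand reveals these views. The usual response is to assume that beliefs are correct, because choices alone cannot in general separate preferences from expectations [15, 16, 17].

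We show that multiple experts can make this separation. We assume that only the dynamics of the controlled variables are known. Each expert has its own unknown transition matrix for the exogenous variable, its own discount factor and its own temperature. The experts may all act in the same physical environment.

Our first result allows general controlled dynamics, subject to a rank condition. If $k_0$ experts in known environments reveal all that can be revealed about the reward, then $\kappa k_0+1$ experts with unknown beliefs generically reveal as much, together with their beliefs. The factor $\kappa$ is explicit, and it equals $2$ when the rank is large enough. Our second result gives the sharp number of experts in a class that contains all models where the exogenous variable affects only the reward. For three experts, we also give a condition that can be checked on the observed policies and a formula for all the unknowns.

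We then turn to one expert whose forecasts change with what it has seen. Its belief may be any law on sequences of exogenous values. When the forecasts vary enough, as they do under Bayesian learning with a full-support prior, its policy generically identifies this law along with the reward.

The main difficulty is that the equations are bilinear and their coefficients cannot be chosen freely, since one reward generates the value functions of all the experts. We prove that these value functions nevertheless satisfy no polynomial relation, however many experts there are. This allows us to deduce global identifiability from linear algebra at a single point, which need not come from any reward.

## 2 Related work

Identification from several environments goes back to [4]. For entropy regularized experts it was characterized in [2] and [1]. Later work treats constrained MDPs and generic pairs of environments [5], finite samples through principal angles [6], and active IRL for transferable rewards [7]. These guarantees assume that each expert plans with the dynamics that the analyst knows or can sample. The same holds for the result of [1] on approximate transition matrices.

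Yao et al. [8] let the discount factors be unknown. They give a rank test for each candidate vector of discount factors, and observe numerically that few candidates survive once there are more than two experts. Unknown discount factors correspond to the case $m=1$ of our model. Methods that estimate an expert's internal dynamics appear in [9, 10, 11], and [11] notes that the unrestricted joint problem is not identifiable.

Our proofs borrow three ideas. The passage from tangent spaces to global uniqueness is due to Connelly [12] in rigidity theory. The sharp threshold uses Kronecker's normal form [14]. The formula for three experts is in the spirit of the cross-relation method for blind channel identification [13].

### 2.1 Related works in the economics literature

The non-identification of dynamic discrete choice models is classical [15, 16]. Manski [17] argues that the confounding of preferences and expectations calls for measuring expectations directly. See [18] for a recent survey that covers both economics and IRL.

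The closest work is that of An, Hu and Xiao [19], who identify subjective transition probabilities in closed form, under normalizations. They use variation across periods in finite horizon. In infinite horizon they use, as we do, a part of the state about which beliefs are correct. Our source of variation is disagreement between experts. We need no known discount factor, no reference action with known payoff, and no known row of the exogenous transition matrix, and we obtain matching impossibility results.

Exclusion restrictions have been used to identify beliefs in games [20] and discount factors [21]. Liu and Lin [22] identify the discount factor by eliminating value functions across dates, using a chain of transition blocks related to our index $\nu$. Lu [23] separates beliefs from state-dependent utility by varying the information of a static decision maker.

## 3 Preliminaries

A state is a pair $(x,z)\in\mathcal X\times\mathcal Z$, with $|\mathcal X|=n$ and $|\mathcal Z|=m$. The action set $\mathcal A$ is finite. The controlled variable $x$ follows known stochastic matrices $P_{z,a}$. Expert $i$ believes that the exogenous variable $z$ follows a stochastic matrix $Q_i$, and therefore plans with

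$$T^i(x',z'\mid x,z,a)=P_{z,a}(x,x')\,Q_i(z,z').$$

It maximizes the expectation of $\sum_t\gamma_i^t\big(r(x_t,z_t,a_t)+\lambda_i\mathcal H(\pi(\cdot\mid x_t,z_t))\big)$, where $\mathcal H$ is the entropy, $\gamma_i\in(0,1)$ and $\lambda_i>0$. The reward $r\in\mathcal R:=\mathbb R^{\mathcal X\times\mathcal Z\times\mathcal A}$ is common to all experts. The true law of $z$ plays no role.

We combine belief and discount factor into $B_i=\gamma_iQ_i^\top$, which determines both. The analyst may know that the successors of $z$ lie in a nonempty set $\mathcal Z(z)$, and we put $\sigma=\max_z|\mathcal Z(z)|$. Beliefs are *unrestricted* if $\mathcal Z(z)=\mathcal Z$ for all $z$.

Let $\mathcal B$ be the linear space of $m\times m$ matrices with equal column sums whose column $z$ is supported on $\mathcal Z(z)$. A matrix in $\mathcal B$ is *admissible* if it is nonnegative and its column sum lies in $(0,1)$.

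For $u\in\mathbb R^n$, define $(Eu)(x,a)=u(x)$ and $(P_zu)(x,a)=(P_{z,a}u)(x)$. For $V\in\mathbb R^{n\times m}$, let $EV$ and $PV$ be the elements of $\mathcal R$ whose $z$-components are $EVe_z$ and $P_zVe_z$. Set

$$L_BV=EV-P(VB).$$

For admissible $B$ this map is injective, since $\|P(VB)\|_\infty\le\gamma\|V\|_\infty$. In this notation, the characterization of [2] reads as follows.

**Theorem 1** ([2]). *A policy $\pi$ is optimal for $(r,B,\lambda)$ if and only if it is positive and*

$$r=\lambda\log\pi+L_BV\tag{1}$$

*for some $V$. This $V$ is then its value function.*

The reward changes that affect no policy, whatever the belief and the discount factor, thus form the space

$$\mathcal N=\bigcap_{B\text{ admissible}}\operatorname{Im}L_B .$$

It contains all functions of $z$ alone, which explains the negative result of [1] on exogenous variables.

Let $k_0$ be the smallest number of spaces $\operatorname{Im}L_B$ whose intersection is $\mathcal N$. This is the number of experts needed in the setting of [1], where the $B_i$ and $\lambda_i$ are known. Counting dimensions gives $k_0\le nm$.

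**Definition 2.** A *model* is a tuple $\theta=(r,(B_i,\lambda_i)_{i\le k})$ with admissible $B_i$. Two models $\theta,\theta'$ are *equivalent* if, for some $\alpha>0$,

$$B_i'=B_i,\qquad\lambda_i'=\alpha\lambda_i\quad(i\le k),\qquad r'\in\alpha r+\mathcal N .$$

A model is *identifiable* if every model with the same $k$ policies is equivalent to it.

"Almost every model" refers to Lebesgue measure in $(r,B_1,\dots,B_k)$, for any fixed temperatures. The matrices $P_{z,a}$ are fixed and are never assumed generic. Competing models are not assumed generic either. Throughout, we require that the choice of action matter in every state.

**Assumption 1.** For each $(x,z)$, there are actions $a,a'$ with $P_{z,a}(x,\cdot)\ne P_{z,a'}(x,\cdot)$.

## 4 Reward identification and generalization

This section states our results. We begin with general controlled dynamics (Theorem 3), then give the sharp number of experts (Theorem 4), the formula for three experts (Theorem 5), and the result for one learning expert (Theorem 7). The consequences for generalization follow. All proofs are in Appendix A.

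### 4.1 Reward identifiability

The relevant quantity is the number of directions in which actions can move the law of the next state:

$$p_z=\operatorname{rank}\begin{pmatrix}P_{z,a_1}-P_{z,a_2}\\ \vdots\\ P_{z,a_1}-P_{z,a_{|\mathcal A|}}\end{pmatrix},\qquad p=\min_zp_z\le n-1 .$$

**Theorem 3.** *Suppose that $p>\sigma$, and let $\kappa=\lceil p/(p-\sigma)\rceil$. If $k\ge\kappa k_0+1$, then almost every model with $k$ experts is identifiable.*

In particular, $2k_0+1$ experts suffice when $p\ge2\sigma$.

To obtain the sharp number, we call the dynamics *matched* if the set $\{(v,w):Ev=P_zw\}$ does not depend on $z$. This holds whenever $P_{z,a}$ does not depend on $z$. It also holds whenever $p=n-1$, because the set then consists of the pairs $(c\mathbf 1,c\mathbf 1)$.

For matched dynamics, define

$$\mathcal U_0=\mathbb R^n,\qquad\mathcal U_{t+1}=\{u:P_zu\in E\,\mathcal U_t\}.$$

Thus $\mathcal U_t$ contains the functions whose expectation the agent cannot influence within $t$ steps. These spaces decrease to a limit $\mathcal U$. Let $\nu$ be the first $t$ with $\mathcal U_t=\mathcal U$, and let $d=n-\dim\mathcal U$.

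Matched dynamics with $\nu=1$ are called *one-step*, and they have $d=p$. If $p=n-1$, the dynamics are one-step and $\mathcal U$ is the space of constants.

**Theorem 4.** *Suppose that the dynamics are matched and the beliefs are unrestricted. For almost every model with $k$ experts, the following holds.*

1. *If $k>\nu$ and*
$$k(p-m)>p+d,\tag{2}$$
*then the model is identifiable.*
2. *If $k>\nu$ and $k(p-m)=p+d$, then only finitely many models, up to equivalence, have the same policies.*
3. *In all other cases, a continuum of pairwise inequivalent models have the same policies and temperatures. Their rewards are distinct modulo $\mathcal N$ and come arbitrarily close to $r$.*

Condition (2) has a simple reading. For each exogenous value, the reward has $p+d$ components that are confounded with beliefs. Each expert supplies $p$ equations, of which $m$ are spent on its own belief. Since $d\ge p$, two experts do not suffice. If $p\le m$, no number suffices, so the hypothesis $p>\sigma$ of Theorem 3 cannot be weakened in general.

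With three experts, identifiability can be certified from the data. Let the dynamics be one-step, and let $\Pi:\mathbb R^n\to\mathbb R^p$ be linear with kernel $\mathcal U$. Write $\mathcal R_0=\operatorname{Im}E+\operatorname{Im}P$, and suppose that $\log\pi^3\notin\mathcal R_0$. Fix the scale by $\lambda_3=1$. For $i=1,2$, solve the linear system

$$\log\pi^3-\lambda_i\log\pi^i=E\tilde D_i-P\tilde W_i\tag{3}$$

for the scalar $\lambda_i$ and the $n\times m$ matrices $\tilde D_i,\tilde W_i$. Put $D_i=\Pi\tilde D_i$ and $W_i=\Pi\tilde W_i$.

**Theorem 5.** *The quantities $\lambda_i,D_i,W_i$ are uniquely determined. Suppose that*

$$\operatorname{rank}\begin{pmatrix}W_1&D_1&W_2&D_2\end{pmatrix}=3m.\tag{4}$$

*Write a basis of the kernel of this matrix as a $4m\times m$ matrix with square blocks $K_1,\dots,K_4$, and suppose that $K_1$, $K_3$ and $K_1+K_3$ are invertible. Then the model is identifiable, and*

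$$B_1=-K_2K_1^{-1},\qquad B_2=-K_4K_3^{-1},\qquad B_3=-(K_2+K_4)(K_1+K_3)^{-1}.\tag{5}$$

*Moreover, $r\in\log\pi^3+L_{B_3}V+\mathcal N$ for any $V$ with*

$$\Pi V=(W_1-D_1B_1)(B_1-B_3)^{-1}.$$

*If $p\ge3m$, all these hypotheses hold for almost every model.*

**Remark 1.** With estimated policies, solve (3) by least squares and replace the kernel by the span of the $m$ smallest right singular directions. The formulas do not depend on the basis of this span. By the spectral gap in (4), the output is a smooth function of the policies near the truth. A policy error of order $N^{-1/2}$ therefore gives a parameter error of the same order, with a constant that depends on the instance.

We now consider a single expert who learns. A history $h$ is a finite nonempty sequence of exogenous values. We write $z(h)$ for its last value and $hz'$ for its extension by $z'$. A *belief process* is an arbitrary family of probability vectors $q_h\in\mathbb R^m$, the forecasts of the next value.

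The values of the expert are the unique bounded solution of

$$V_h(x)=\lambda\log\sum_a\exp\frac{r(x,z,a)+(P_{z,a}W_h)(x)}{\lambda},\qquad W_h=\gamma\sum_{z'}q_h(z')V_{hz'},\tag{6}$$

where $z=z(h)$. Its policy $\pi_h(a\mid x)$ satisfies

$$r_z=\lambda\log\pi_h+EV_h-P_zW_h.\tag{7}$$

The experts considered so far are the case $q_h=Q(z(h),\cdot)$.

**Definition 6.** A belief process is *rich* if there is a set $H$ of histories, made of $m+1$ disjoint groups of size $2m-1$, such that:

- within each group, the vectors $(e_{z(h)},q_h)\in\mathbb R^{2m}$ are linearly independent;
- $q_{hz}\ne q_{h'z}$ for all $z$ and all distinct $h,h'\in H$.

**Theorem 7.** *Let the dynamics be one-step with $p\ge m\ge2$. Fix any rich belief process $q$ and any $\lambda>0$. For almost every $(r,\gamma)$, the following holds. If $(r',\gamma',\lambda',q')$ produces the same policy, where $q'$ is an arbitrary belief process, then*

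$$\gamma'=\gamma,\qquad q'_h=q_h\ \text{ for every history }h,$$

*and $(\lambda/\lambda')r'-r$ is the sum of an element of $\mathcal N$ and a shaping term $\phi(x)-\gamma(P_{z,a}\phi)(x)$. These reward changes affect no policy at discount factor $\gamma$, under any belief process.*

*The belief process of a Bayesian expert is rich whenever its prior on transition matrices has all i.i.d. laws in its support.*

The analyst does not need to know the prior, or even that the forecasts come from a prior on Markov chains.

### 4.2 Generalization to unknown environments

The ambiguity left by Definition 2 is harmless for prediction, whereas the one in case 3 of Theorem 4 is not.

**Corollary 8.** *Let $\theta'$ have the same policies as $\theta$, and scale it so that $\lambda'_1=\lambda_1$.*

1. *If $\theta$ is identifiable, then $r'$ and $r$ have the same optimal policy for every admissible $B$ and every temperature. If moreover $p=n-1$ and beliefs are unrestricted, this remains true after any change of the matrices $P_{z,a}$.*
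2. *In case 3 of Theorem 4, $\theta'$ can be chosen so that $r'$ and $r$ have different optimal policies for almost every admissible $B$.*

For comparison, we record how many experts are needed when the environments and temperatures are known. In the sense of [1], $B_1,\dots,B_k$ generalize to $B$ exactly when $\bigcap_i\operatorname{Im}L_{B_i}\subseteq\operatorname{Im}L_B$.

**Proposition 9.**

1. *If the dynamics are matched and $z\in\mathcal Z(z)$ for all $z$, then $k_0=\nu+1$, and $\mathcal N$ consists of the rewards $u_z(x)$ with all $u_z\in\mathcal U$.*
2. *If $m=1$, then $k$ distinct discount factors generalize to a further one if and only if $k>\nu$.*
3. *Suppose that only constant functions $u$ satisfy $P_zu\in\operatorname{Im}E$ for all $z$. At a common discount factor, i.i.d. exogenous laws $q_1,\dots,q_k$ generalize to the i.i.d. law $q$ if and only if $q$ lies in their affine hull.*

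Part 2 replaces the sufficient commutativity condition of [1] by an exact one. Part 3 shows that exactly $m$ experts are needed to generalize to all i.i.d. laws. This gives a precise form of the conjecture that [1] draws from its experiment with four wind directions.

## 5 Example

We apply the theorems to a variant of the machine replacement model [25]. The numbers below follow from the statements above; no simulation is involved.

Let $x\in\{1,\dots,90\}$ be the wear of a machine and $z$ a price. Replacing the machine sends $x$ to $1$. Keeping it raises $x$ by one with a probability in $(0,1)$, except at the top level. The reward is an arbitrary function of wear, price and action.

Assumption 1 holds. The matrix $P_{\rm keep}$ is triangular with positive diagonal, so $P_{\rm keep}u=u(1)\mathbf 1$ forces $u$ to be constant. Hence $p=d=89$ and $\nu=1$. With unrestricted beliefs, Theorem 4 gives:

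| Price levels $m$ | 1–29 | 30–44 | 45–53 | 80 | 89 or more |
|---|---|---|---|---|---|
| Experts necessary and sufficient | 3 | 4 | 5 | 20 | no number suffices |

If the experts are known to believe that the price moves by at most one level per period, then $\sigma\le3$ and $k_0=2$. By Theorem 3, five experts suffice for any number of price levels. By Theorem 7, one Bayesian expert with a full-support prior suffices, up to shaping, when $2\le m\le89$.

## 6 Conclusion

Experts who share a reward and disagree about an exogenous variable reveal both the reward and their beliefs. The number of experts required is governed by how many directions their actions control, compared with how many outcomes they must forecast. Three limitations remain.

**The boundary case.** When $k(p-m)=p+d$, we prove finiteness in general, but uniqueness only for three experts with one-step dynamics. In the other boundary cases, the number of experts needed for uniqueness is determined only up to one. For unmatched dynamics we give only an upper bound.

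**Generic parameters and exact policies.** Theorems 3, 4 and 7 exclude a null set. In the first two, this set may contain natural special cases, such as equal discount factors. The condition of Theorem 5 can be checked on a given instance, but we do not bound its conditioning.

**The behavioral model.** We assume a common reward, correct beliefs about the controlled dynamics, and entropy regularization with a temperature that does not depend on the state. The last assumption is what makes rewards comparable across exogenous values.

## A Proofs

A property of points in a real vector space is *generic* if it holds outside the zero set of a nonzero polynomial. We often use that a matrix with polynomial entries which is injective at one point is generically injective.

### A.1 Preliminary lemmas

**Reduction to a polynomial map.** The space $\mathcal R_0=\operatorname{Im}E+\operatorname{Im}P$ has dimension less than $2nm$, because $E$ and $P$ agree on constants. Since $|\mathcal A|\ge2$, almost every $r$ lies outside $\mathcal R_0$.

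Fix such an $r$, and let $\theta'$ have the same policies as $\theta$. By (1), $r'\equiv(\lambda'_i/\lambda_i)r$ modulo $\mathcal R_0$ for every $i$. The ratios $\lambda_i'/\lambda_i$ are therefore equal, and we rescale $\theta'$ so that they equal $1$. Then

$$r'-r=L_{B'_i}V'_i-L_{B_i}V_i\qquad(i\le k).\tag{8}$$

For $\xi=(V_i,B_i)_{i\le k}\in(\mathbb R^{n\times m}\times\mathcal B)^k$, define the polynomial map

$$\Phi(\xi)=(L_{B_i}V_i)_{i\le k}\quad\text{modulo }\{(f,\dots,f):f\in\mathcal R\}.$$

Call $\xi$ admissible if all its $B_i$ are. Let $\xi(\theta)$ consist of the value functions and the matrices $B_i$ of $\theta$. Equation (8) says that $\xi(\theta')$ lies in the fibre of $\Phi$ through $\xi(\theta)$. Conversely, by Theorem 1, each admissible point of this fibre defines through (8) a model with the same policies.

**Value functions satisfy no polynomial relation.** We state the next lemma for belief processes, so that it also applies to Theorem 7.

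**Lemma 10.** *Fix finitely many experts $(\gamma_i,\lambda_i,q^i)$ and a finite set $I$ of pairs $\iota=(i,h)$. Suppose that the vectors $b_\iota=\gamma_iq^i_h$ are distinct for pairs whose histories end in the same value. For $\epsilon\in(0,1]$, let $V(r,\epsilon)=(V^i_h)_{(i,h)\in I}$ be the values under the reward $r$ when all discount factors are multiplied by $\epsilon$. If a polynomial $g$ satisfies $g(\epsilon,V(r,\epsilon))=0$ for all $r$ and $\epsilon$, then $g=0$.*

*Proof.* Suppose that $g\ne0$. For $U\in\mathbb R^{n\times m}$ and $\rho\in\mathcal R$, take $r=EU/\epsilon+\rho$, and write $V^i_h=Ue_{z(h)}/\epsilon+F^i_h$. With $z=z(h)$ and $b_{i,h}=\gamma_iq^i_h$, equation (6) becomes

$$F^i_h(x)=\lambda_i\log\sum_a\exp\frac{\rho(x,z,a)+\big(P_{z,a}\big[Ub_{i,h}+\epsilon\sum_{z'}b_{i,h}(z')F^i_{hz'}\big]\big)(x)}{\lambda_i}.$$

Let $F^0(U,\rho)$ be the right side at $\epsilon=0$. Then $\|F-F^0\|_\infty\le\epsilon\|F\|_\infty$, so $F\to F^0$ as $\epsilon\to0$.

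Treating $U$ and $F$ as indeterminates, expand

$$g\big(\epsilon,(Ue_{z(h)}/\epsilon+F^i_h)_{(i,h)\in I}\big)=\sum_{j\ge j_0}\epsilon^jg_j(U,F),\qquad g_{j_0}\ne0 .$$

The sum is finite, and it is nonzero because setting $U=0$ gives back $g$. Dividing by $\epsilon^{j_0}$ and letting $\epsilon\to0$ yields

$$g_{j_0}(U,F^0(U,\rho))=0\quad\text{for all }U,\rho.\tag{9}$$

For each $(x,z)$, choose $a,a'$ as in Assumption 1. For the pairs $\iota\in I$ ending in $z$, put

$$d_\iota=\big((P_{z,a}-P_{z,a'})Ub_\iota\big)(x).$$

Each difference $d_\iota-d_{\iota'}$ is a nonzero linear form in $U$. We can thus fix $U$ such that these numbers are distinct for every $(x,z)$, and such that $g_{j_0}(U,\cdot)\ne0$.

The block of coordinates $F^0_\iota(x)$, with $\iota$ ending in $z$, depends only on $\rho(x,z,\cdot)$. Set $\rho(x,z,a)=t$ and $\rho(x,z,a')=0$, and send the remaining entries to $-\infty$. The closure of the range of this block then contains the curve

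$$t\mapsto\Big(c_\iota+\lambda_\iota\log\big(1+e^{(t+d_\iota)/\lambda_\iota}\big)\Big)_\iota ,$$

where the $c_\iota$ are constants and $\lambda_\iota$ is the temperature of the expert in $\iota$.

Continue this curve to complex $t$. Coordinate $\iota$ has logarithmic branch points, all with real part $-d_\iota$, so different coordinates have different branch points. A loop around one of them adds $2\pi\sqrt{-1}\,\lambda_\iota$ to coordinate $\iota$ and leaves the others unchanged. A polynomial that vanishes on the real curve vanishes on all its continuations. It thus vanishes on a product of infinite sets, and is zero.

The range of each block is therefore Zariski dense. The blocks depend on disjoint entries of $\rho$, so the range of $F^0(U,\cdot)$ is a product of Zariski dense sets and is itself Zariski dense. This contradicts (9). ∎

The right side of (6) is real analytic and is a contraction in $V$ on the space of bounded functions. By the analytic implicit function theorem, the values are real analytic in $(r,\gamma)$. For Markov beliefs, they are likewise real analytic in $(r,B)$ on the interior of the admissible set.

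**Lemma 11.** *Any generic property of $\xi$ holds at $\xi(\theta)$ for almost every $\theta$.*

*Proof.* Let $g(V,B)$ be a nonzero polynomial. Choose interior admissible matrices $B_i$, with distinct column sums, such that $g(\cdot,B)\ne0$. Apply Lemma 10 to the histories of length one and to the polynomial $(\epsilon,V)\mapsto g(V,\epsilon B)$. It shows that $g(\xi(\theta))$ is not identically zero. This function is analytic on a connected open set of full measure, so its zero set is null. ∎

**Fibres of polynomial maps.** The following facts are standard. Part (a) is the argument used by Connelly [12].

**Lemma 12.** *Let $\Phi:\mathbb R^N\to\mathbb R^M$ be polynomial. For generic $\xi$:*

*(a) if $\Phi(\xi')=\Phi(\xi)$, then $\operatorname{Im}D\Phi_{\xi'}\subseteq\operatorname{Im}D\Phi_\xi$;*

*(b) every vector of $\ker D\Phi_\xi$ is the initial velocity of a smooth curve in the fibre through $\xi$.*

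*Moreover, (c) if the differential of a polynomial $\psi$ vanishes on $\ker D\Phi$ throughout a nonempty open set, then $\psi$ takes finitely many values on the fibre through a generic $\xi$.*

*Proof.* Let $l$ be the maximal rank of $D\Phi$, which is attained generically. Part (b) is the constant rank theorem.

By the Jacobian criterion, we may order the components so that $\Phi_1,\dots,\Phi_l$ are algebraically independent and the others are algebraic over them. For $j>l$, choose a nonzero polynomial $g_j(y_1,\dots,y_l,y_j)$ with $g_j\circ\Phi=0$, of least degree in $y_j$. Then $(\partial g_j/\partial y_j)\circ\Phi$ is a nonzero polynomial.

For generic $\xi$, the Jacobian of $(g_j)_{j>l}$ at $\Phi(\xi)$ thus has a kernel of dimension $l$. By the chain rule, this kernel contains $\operatorname{Im}D\Phi_{\xi'}$ for every $\xi'$ in the fibre. By dimension, it equals $\operatorname{Im}D\Phi_\xi$. This proves (a).

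In (c), the map $(\Phi,\psi)$ also has generic rank $l$. Hence $\psi$ satisfies a nontrivial polynomial equation whose coefficients are polynomials in $\Phi_1,\dots,\Phi_l$. These coefficients are constant on fibres, and the leading one is generically nonzero. ∎

**A criterion at a single point.** The differential of $(V,B)\mapsto L_BV$ is

$$\Lambda_{V,B}(\dot V,\dot B)=L_B\dot V-P(V\dot B),\qquad\dot V\in\mathbb R^{n\times m},\ \dot B\in\mathcal B .$$

Write $\mathcal T(V,B)$ for its image, and use $\Lambda_i,\mathcal T_i$ for the pair $(V_i,B_i)$. At an admissible $\xi$, we have $\mathcal N\subseteq\operatorname{Im}L_{B_i}\subseteq\mathcal T_i$. Consider the following conditions.

- **(C1)** Each $\Lambda_i$ is injective.
- **(C2)** $\bigcap_i\mathcal T_i=\mathcal N$.
- **(C3)** If $\Delta\in\mathbb R^{m\times m}$ satisfies $P(C\Delta)\in\mathcal T_1+\bigcap_{i\ge2}\mathcal T_i$ for all $C\in\mathbb R^{n\times m}$, then $\Delta=0$.

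**Lemma 13.**

1. *If (C1)–(C3) hold at one admissible $\xi$, then almost every model is identifiable.*
2. *If (C1) and (C2) hold at one admissible $\xi$, then the conclusion of Theorem 4(2) holds for almost every model.*
3. *If (C2) fails at generic admissible $\xi$, then the conclusion of Theorem 4(3) holds for almost every model.*

*Proof.* Fix a complement $\mathcal N'$ of $\mathcal N$ in $\mathcal R$, and define

$$\mathsf A_\xi(f,\eta_1,\dots,\eta_k)=(\Lambda_i\eta_i-f)_{i\le k},\qquad f\in\mathcal N'.$$

At an admissible $\xi$, (C1) and (C2) together say that $\mathsf A_\xi$ is injective. Also, $(y,0,\dots,0)\in\operatorname{Im}\mathsf A_\xi$ if and only if $y\in\mathcal T_1+\bigcap_{i\ge2}\mathcal T_i$. Hence (C1)–(C3) together say that the linear map

$$(\Delta,(\zeta_C)_C)\mapsto\big(\mathsf A_\xi\zeta_C-(P(C\Delta),0,\dots,0)\big)_C$$

is injective, where $C$ runs over a basis of $\mathbb R^{n\times m}$.

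Both maps depend polynomially on $\xi$. If either set of conditions holds at one admissible point, it therefore holds at generic admissible points. By symmetry, it then holds generically with any expert in the role of expert 1. By Lemma 11, we may assume that $\xi=\xi(\theta)$ has these generic properties and those of Lemma 12. We may also assume that $r\notin\mathcal R_0$ and that each $B_i$ is interior.

*Part 1.* Let $\xi'$ be in the fibre through $\xi$. By Lemma 12(a), for every $C$, the classes of $(L_{B'_1}C,0,\dots,0)$ and $(L_{B_1}C,0,\dots,0)$ both lie in $\operatorname{Im}D\Phi_\xi$. Subtracting gives

$$P\big(C(B_1-B'_1)\big)\in\mathcal T_1+\bigcap_{i\ge2}\mathcal T_i .$$

By (C3), $B'_1=B_1$, and likewise $B_i'=B_i$ for all $i$. Then (8) gives $r'-r\in\bigcap_i\operatorname{Im}L_{B_i}$, which is $\mathcal N$ by (C2).

*Part 2.* At a generic admissible point, a vector in $\ker D\Phi$ satisfies $\Lambda_i(\dot V_i,\dot B_i)=f$ for a common $f$. By (C2), $f\in\mathcal N\subseteq\operatorname{Im}L_{B_i}$, so (C1) gives $\dot B_i=0$. Lemma 12(c) thus applies to the entries of the $B_i$ and to the coordinates of $L_{B_1}V_1$ modulo $\mathcal N$. By (8), there are finitely many possibilities for $(B_i')_i$ and for $r'$ modulo $\mathcal N$.

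*Part 3.* An element $f\in\bigcap_i\mathcal T_i\setminus\mathcal N$ gives a vector of $\ker D\Phi_\xi$. By Lemma 12(b), this vector is tangent to a curve in the fibre, which stays admissible for small times. The rewards $r_t$ defined by (8) have derivative $f$ at $t=0$. They are therefore pairwise distinct modulo $\mathcal N$ for small $t$. Since the temperatures are the same, the models are pairwise inequivalent. ∎

### A.2 Proof of Theorem 3

Let $\bar P_z$ be $P_z$ followed by the quotient by $\operatorname{Im}E$. It has rank $p_z$. For $U\in\mathbb R^{n\times m}$, put

$$\mathcal W_z(U)=\operatorname{span}\{\bar P_zUe_{z'}:z'\in\mathcal Z(z)\}.$$

Fix generic $U_1,\dots,U_\kappa$. For each $z$ and $l$, the vectors spanning $\mathcal W_z(U_l)$ are then independent. Moreover, $\bigcap_l\mathcal W_z(U_l)=\{0\}$. Indeed, these are $\kappa$ generic subspaces of codimension at least $p_z-\sigma$ in a space of dimension $p_z\le\kappa(p_z-\sigma)$.

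We claim that generic $B\in\mathcal B$ has the following properties.

(a) Each $\Lambda_{U_l,B}$ is injective.

(b) If $\Lambda_{U_l,B}(\dot V_l,\dot B_l)$ does not depend on $l$ and $\dot V_1=0$, then all $\dot V_l$ and $\dot B_l$ vanish.

(c) If $P(C\Delta)\in\mathcal T(U_1,B)$ for all $C$, then $\Delta=0$.

Properties (a) and (b) state that matrices polynomial in $B$ are injective. Given (a), so does (c), as in the proof of Lemma 13. It is thus enough to check them at $B=0$, where $L_0=E$.

Modulo $\operatorname{Im}E$, the $z$-component of $\Lambda_{U_l,0}(\dot V,\dot B)$ is $-\bar P_zU_l\dot Be_z$. It lies in $\mathcal W_z(U_l)$, and it vanishes only if $\dot Be_z=0$. As $E$ is injective, this gives (a).

In (b), the common $z$-component lies in $\bigcap_l\mathcal W_z(U_l)=\{0\}$. So all $\dot B_l$ vanish, and then $\dot V_l=\dot V_1=0$.

In (c), if $\Delta e_z\ne0$, the vectors $\bar P_zC\Delta e_z$ fill a space of dimension $p_z>\sigma$. They cannot all lie in $\mathcal W_z(U_1)$. This proves the claim.

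Subtracting $L_B\dot V_1$ from a common element of the spaces $\mathcal T(U_l,B)$, we obtain from (b) that

$$\bigcap_{l\le\kappa}\mathcal T(U_l,B)=\operatorname{Im}L_B.\tag{10}$$

For admissible $B^{(1)},\dots,B^{(k_0)}$, the equality $\bigcap_j\operatorname{Im}L_{B^{(j)}}=\mathcal N$ says that the map $(f,(\dot V_j)_j)\mapsto(L_{B^{(j)}}\dot V_j-f)_j$, with $f\in\mathcal N'$, is injective. It holds for one tuple by the definition of $k_0$, hence for generic admissible tuples. Choose such a tuple whose members also satisfy (a)–(c).

Give experts $2,\dots,k$ all the $\kappa k_0$ pairs $(U_l,B^{(j)})$, with repetitions if necessary. Give expert 1 the pair $(U_1,B^{(1)})$. By (10), $\bigcap_{i\ge2}\mathcal T_i=\mathcal N\subseteq\mathcal T_1$, which gives (C2). Conditions (C1) and (C3) follow from (a) and (c). Lemma 13 concludes the proof. ∎

### A.3 Proof of Theorem 4

**Normal form.** We use Kronecker's theorem [14] in the following form. A pair of real linear maps between the same two finite-dimensional spaces, the first of which is injective, is isomorphic to a direct sum of:

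- one pair $(I,J)$ of square matrices;
- pairs (multiplication by $s$, inclusion) from $\mathbb R[s]_{<\nu_j}$ to $\mathbb R[s]_{\le\nu_j}$, with $\nu_j\ge1$, where the subscripts bound the degree;
- one pair of maps from $\{0\}$ to some $\mathbb R^c$.

For matched dynamics, the maps $(v,w)\mapsto Ev-P_zw$ have the same kernel. They therefore differ only by automorphisms of $\mathbb R^{\mathcal X\times\mathcal A}$. So we can choose one system of coordinates on $\mathbb R^n$, and one on $\mathbb R^{\mathcal X\times\mathcal A}$ for each $z$, such that

$$E(u,v)=(u,sv,0),\qquad P_z(u,v)=(Ju,v,0).$$

Here $v$ lies in $\mathcal V=\bigoplus_j\mathbb R[s]_{<\nu_j}$, and the middle component of the image lies in $\mathcal F=\bigoplus_j\mathbb R[s]_{\le\nu_j}$.

By induction, $\mathcal U_t=\{(u,v):s^t\text{ divides }v\}$. Hence the first summand is $\mathcal U$, and there are $p$ indices, which we order as $\nu_1\le\dots\le\nu_p=\nu$. They sum to $d$, so $\dim\mathcal F=p+d$. The map $J$ is the restriction of $P_{z,a}$ to $\mathcal U$, and is nonexpansive in the sup norm.

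Stacking the $m$ columns, a value function becomes a pair $(Y,v(s))\in\mathcal U^m\times\mathcal V^m$, where $v(s)$ is a $p\times m$ polynomial matrix. We have

$$L_B(Y,v)=\big(Y-JYB,\ v(s)(sI-B),\ 0\big).$$

For admissible $B$, the map $Y\mapsto Y-JYB$ is invertible. Therefore

$$\operatorname{Im}L_B=\mathcal U^m\times\{\dot v(s)(sI-B):\dot v\in\mathcal V^m\}\times\{0\},\tag{11}$$

$$\mathcal T(V,B)=\mathcal U^m\times\{\dot v(s)(sI-B)-v(s)\dot B:\dot v\in\mathcal V^m,\ \dot B\in\mathcal B\}\times\{0\}.\tag{12}$$

For $B=tI$, the middle factor of (11) consists of the $f\in\mathcal F^m$ with $f(t)=0$. Using $\nu+1$ values of $t$, we find

$$\mathcal N=\mathcal U^m\times\{0\}\times\{0\}.\tag{13}$$

**Parts 1 and 2.** Form a list in which each $j=1,\dots,p$ is repeated $\nu_j+1$ times in a row. In part 1, repeat the index $1$ once more. In that case $kp>p+d\ge p(\nu_1+1)$, so $k\ge\nu_1+2$. In both parts, each index occurs at most $k$ times, and the list has at most $k(p-m)$ entries.

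Deal the entries cyclically to experts $1,2,\dots,k$, and let $I_i$ be the set received by expert $i$. Then $|I_i|\le p-m$, and each $j$ belongs to at least $\nu_j+1$ of the sets. In part 1, the index $1$ belongs to $I_1,\dots,I_{\nu_1+2}$.

Choose distinct $t_i\in(0,1)$, and put $B_i=t_iI$ and $V_i=(0,U_i)$. Here $U_i$ is a constant $p\times m$ matrix of rank $m$ whose rows indexed by $I_i$ are zero. The middle component $f$ of $\Lambda_i(\dot V,\dot B)$ satisfies

$$f(t_i)=-U_i\dot B.\tag{14}$$

In particular, row $j$ of $f$ vanishes at $t_i$ for every $j\in I_i$.

If $\Lambda_i(\dot V,\dot B)=0$, then (14) gives $\dot B=0$, and hence $\dot V=0$. This is (C1).

For an element of $\bigcap_i\mathcal T_i$, row $j$ of the middle component has degree at most $\nu_j$ and vanishes at $\nu_j+1$ points. So this component is zero, and (13) gives (C2). Lemma 13 now proves part 2.

For part 1, let $\Delta$ be as in (C3), and take $C=(0,U)$ with $U$ any constant $p\times m$ matrix. The middle component of $P(C\Delta)$ is $U\Delta=g(s)+f(s)$, where $g$ comes from $\mathcal T_1$ and $f$ from $\bigcap_{i\ge2}\mathcal T_i$. The first row of $f$ vanishes at $t_2,\dots,t_{\nu_1+2}$, so it is zero. The first row of $g$ vanishes at $t_1$. Evaluating at $t_1$ shows that the first row of $U\Delta$ is zero. As $U$ is arbitrary, $\Delta=0$. Thus (C3) holds, and Lemma 13 proves part 1.

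**Part 3.** Let $\xi$ be generic and admissible, so that each matrix $v_i(\gamma_i)$ has rank $\min(p,m)$. We claim that some nonzero $\phi\in\mathcal F$ has $\phi(\gamma_i)$ in the column space of $v_i(\gamma_i)$ for all $i$.

If $k\le\nu$, take $\phi(s)=e_p\prod_i(s-\gamma_i)$. Otherwise $k(p-m)<p+d$. The requirement then consists of $k\max(p-m,0)<\dim\mathcal F$ linear equations, so it has a nonzero solution.

Choose $b_i\in\mathbb R^m$ with $\phi(\gamma_i)+v_i(\gamma_i)b_i=0$. Then $\phi(s)+v_i(s)b_i=(s-\gamma_i)w_i(s)$ for some $w_i\in\mathcal V$. Since $\mathbf 1^\top B_i=\gamma_i\mathbf 1^\top$,

$$\phi(s)\mathbf 1^\top=w_i(s)\mathbf 1^\top(sI-B_i)-v_i(s)\,b_i\mathbf 1^\top .$$

The matrix $b_i\mathbf 1^\top$ has equal column sums, so it belongs to $\mathcal B$. By (12), the reward $(0,\phi\mathbf 1^\top,0)$ lies in every $\mathcal T_i$. By (13), it is not in $\mathcal N$. So (C2) fails, and Lemma 13 applies. ∎

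### A.4 Proof of Theorem 5

For one-step dynamics, $EV=PW$ forces the columns of $W$ into $\mathcal U_1=\mathcal U$, and then those of $V=JW$ as well. Conversely, if the columns of $V$ and $W$ lie in $\mathcal U$, then $EV-PW\in\mathcal N$ by (11). Thus

$$EV-PW\text{ determines }(\Pi V,\Pi W),\text{ and is determined by this pair modulo }\mathcal N.\tag{15}$$

Take any model with the observed policies, scaled so that $\lambda_3=1$, and let $v_i=\Pi V_i$. By (1), it provides a solution of (3). Reducing (3) modulo $\mathcal R_0$ shows that $\lambda_i$ is unique. By (15),

$$D_i=v_i-v_3,\qquad W_i=v_iB_i-v_3B_3 .$$

The matrix in (4) is therefore the product $(v_1\ v_2\ v_3)\,G$, where

$$G=\begin{pmatrix}B_1&I&0&0\\0&0&B_2&I\\-B_3&-I&-B_3&-I\end{pmatrix}.$$

If (4) holds, the first factor is injective and $G$ has rank $3m$. The kernel of the product is then $\ker G$, so

$$B_1K_1+K_2=0,\qquad B_2K_3+K_4=0,\qquad B_3(K_1+K_3)+K_2+K_4=0.$$

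This proves (5). It also gives

$$(B_1-B_3)K_1+(B_2-B_3)K_3=0.\tag{16}$$

Suppose that $y^\top(B_1-B_3)=0$. Since $K_3$ is invertible, (16) gives $y^\top(B_2-B_3)=0$. Then $(y^\top,y^\top,y^\top)G=0$, so $y=0$. Hence $B_1-B_3$ is invertible.

Now $W_1-D_1B_1=v_3(B_1-B_3)$ determines $v_3$, and (1) and (15) determine $r$ modulo $\mathcal N$. These formulas hold for every model with the observed policies, which proves identifiability.

Finally, let $p\ge3m$. By Lemma 11, for almost every model, $(v_1\ v_2\ v_3)$ is injective and all the differences $B_i-B_j$, $i\ne j$, are invertible. Also $r\notin\mathcal R_0$, so $\log\pi^3\notin\mathcal R_0$.

A left null vector of $G$ has the form $(y,y,y)$ with $y^\top(B_1-B_3)=0$. It is therefore zero, and (4) holds. Suppose that one of $K_1y$, $K_3y$ and $(K_1+K_3)y$ vanishes. Then (16) forces $K_1y=K_3y=0$, and so $K_2y=K_4y=0$. As the blocks form a basis of the kernel, $y=0$. The three matrices are thus invertible. ∎

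### A.5 Proof of Theorem 7

**The equations.** Rescale the competing model so that $\lambda'=\lambda$. Put $b_h=\gamma q_h$ and $b'_h=\gamma'q'_h$. Let $N_h$ be the $p\times m$ matrix with columns $\Pi V_{hz'}$, so that $\Pi W_h=N_hb_h$. By (7), for every history $h$ ending in $z$,

$$r'_z-r_z=E(V'_h-V_h)-P_z(W'_h-W_h).$$

By (15), applied to one column, there are $p\times m$ matrices $Y_1,Y_2$ with

$$\Pi(V'_h-V_h)=Y_1e_{z(h)},\qquad\Pi(W'_h-W_h)=Y_2e_{z(h)}.$$

Since $\Pi W'_h=(N_h+Y_1)b'_h$, we obtain

$$N_h(b'_h-b_h)=Y_2e_{z(h)}-Y_1b'_h\qquad\text{for every }h.\tag{17}$$

**The forecasts on $H$.** For the moment, treat $N=(N_h)_{h\in H}$ as a free variable. Call $(\gamma,N)$ *bad* if (17) holds on $H$ for some $\gamma',q',Y_1,Y_2$ such that the set $H'=\{h\in H:b'_h\ne b_h\}$ is nonempty.

Fix $\gamma$ and $H'$, and put

$$c=2m-1-\operatorname{rank}\{(e_{z(h)},q_h):h\in H\setminus H'\}.$$

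All these vectors lie in the hyperplane $\{(y,y'):\mathbf 1^\top y=\mathbf 1^\top y'\}$, so $c\ge0$. Each group in Definition 6 is a basis of this hyperplane, and hence has at least $c$ members in $H'$. Therefore $|H'|\ge(m+1)c$.

Now fix $b'$ as well, and let

$$\mathcal L=\big\{(y_2^\top e_{z(h)}-y_1^\top b'_h)_{h\in H}:y_1,y_2\in\mathbb R^m\big\}.$$

Since $\mathbf 1^\top b'_h=\gamma'$ for all $h$, we have $\dim\mathcal L\le2m-1$. The projection of $\mathcal L$ to the coordinates outside $H'$ has dimension $2m-1-c$. So the vectors of $\mathcal L$ supported on $H'$ form a space of dimension at most $c$.

Each of the $p$ rows of the left side of (17) ranges over all vectors supported on $H'$ as $N$ varies, independently of the other rows. Equation (17) requires each row to lie in $\mathcal L$. It thus confines $N$ to a linear subspace of codimension at least $p(|H'|-c)$.

If $H'\ne H$, then $\gamma'=\gamma$, and $b'$ has at most $(m-1)|H'|$ free parameters. If $H'=H$, it has at most one more. Consider the difference

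$$p(|H'|-c)-(m-1)|H'|=(p-m+1)|H'|-pc .$$

It is positive if $c=0$. In general it is at least $c$, because $(p-m+1)(m+1)\ge p+1$ when $p\ge m$. When $H'=H$, we have $c=2m-1\ge3$. In every case, the codimension exceeds the number of parameters in $b'$.

We use two facts from semialgebraic geometry [24]. The union of a semialgebraic family has dimension at most the dimension of the parameter set plus the largest dimension of a member. A null semialgebraic set lies in the zero set of a nonzero polynomial.

By the first fact, the bad $N$ form a null set for each $\gamma$. By Fubini's theorem and the second fact, a nonzero polynomial vanishes on all bad pairs $(\gamma,N)$.

The actual $N$ is the image of $(V_{hz})_{h\in H,\,z\in\mathcal Z}$ under a surjective linear map. The second condition of Definition 6 allows us to apply Lemma 10 to these histories. Together with analyticity, it shows that the actual pair is not bad for almost every $(r,\gamma)$. Hence $b'_h=b_h$ on $H$, and $\gamma'=\gamma$.

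**All other forecasts, and the reward.** Equation (17) now gives $Y_2e_{z(h)}=\gamma Y_1q_h$ on $H$. As the vectors $(e_{z(h)},q_h)$ span the hyperplane above, there is $\phi\in\mathbb R^n$ with

$$Y_1=\Pi\phi\,\mathbf 1^\top,\qquad Y_2=\gamma\,\Pi\phi\,\mathbf 1^\top .$$

The right side of (17) therefore vanishes for every history.

For each $h$, the histories $hz'$ end in different values, so Lemma 10 applies to them. Since $p\ge m$, it shows that $N_h$ is injective for almost every $(r,\gamma)$. There are countably many histories, so this holds for all of them at once. Thus $q'=q$. By (15), $r'-r$ equals $(E\phi-\gamma P_z\phi)_z$ modulo $\mathcal N$.

For any belief process, adding this shaping term preserves (7), with $V_h$ replaced by $V_h+\phi$. By (13), an element of $\mathcal N$ has the form $(Eu_z)_z$ with $u_z\in\mathcal U$. Adding it preserves (7), with $V_h$ replaced by $V_h+w_h$. Here $(w_h)$ is the bounded $\mathcal U$-valued solution of the contraction equation

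$$w_h=u_{z(h)}+\gamma J\sum_{z'}q_h(z')w_{hz'} .$$

**Bayesian experts.** Such an expert forecasts with the posterior mean of $Q(z(h),\cdot)$. Fix a positive probability vector $\bar q$ and a value $z$. Take histories $h$ ending in $z$, of growing length, in which the frequency of each transition $(z',z'')$ tends to $\bar q(z')\bar q(z'')$. The frequencies in their one-step extensions have the same limits.

Along these sequences, the log-likelihood per step converges to

$$\sum_{z',z''}\bar q(z')\bar q(z'')\log Q(z',z''),$$

locally uniformly on positive stochastic matrices. For long histories, it tends to $-\infty$ uniformly as $Q$ approaches the boundary. The limit has the unique maximizer $\mathbf 1\bar q^\top$, which lies in the support of the prior. The posterior therefore concentrates at this point, and $q_h$ and all the $q_{hz'}$ tend to $\bar q$.

Choose $m+1$ groups of $2m-1$ pairs $(z,\bar q)$, with all the vectors $\bar q$ distinct. In each group, pair one fixed value of $z$ with $m$ linearly independent vectors, and use every other value of $z$ once. The vectors $(e_z,\bar q)$ of a group are then independent. Independence and distinctness are open conditions, so long enough histories satisfy Definition 6. ∎

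### A.6 Proofs of Corollary 8 and Proposition 9

**Corollary 8.** By Theorem 1, $r$ and $r'$ have the same policy at $(B,\lambda)$ if and only if $r'-r\in\operatorname{Im}L_B$.

In part 1, $r'-r\in\mathcal N$, which gives the first claim. If $p=n-1$, then (13) shows that $r'-r$ is a function of $z$ alone. Such a function lies in $\operatorname{Im}L_B$ for all controlled dynamics.

In part 2, choose $r'$ with $f=r'-r\notin\mathcal N$. The map $(c,V)\mapsto cf-L_BV$ is injective for one admissible $B$, hence for generic $B$. ∎

**Proposition 9.** In part 1, the matrices $tI$ with $t\in(0,1)$ are admissible. The derivation of (13) therefore applies, and shows that $k_0\le\nu+1$.

Conversely, let $k\le\nu$, and take any admissible $B_1,\dots,B_k$. Since $\mathbf 1^\top(sI-B_i)=(s-\gamma_i)\mathbf 1^\top$, equation (11) shows that the reward

$$\Big(0,\ e_p\prod_i(s-\gamma_i)\,\mathbf 1^\top,\ 0\Big)$$

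lies in every $\operatorname{Im}L_{B_i}$. It is not in $\mathcal N$, so $k_0=\nu+1$.

For part 2, if $k\le\nu$, the polynomial just displayed vanishes at no further discount factor, so generalization fails. If $k>\nu$, the intersection of the $k$ spaces is $\mathcal N$, so it holds.

For part 3, write $L_q$ for $L_B$ with $B=\gamma q\mathbf 1^\top$. If $L_{q_1}V=L_qV'$, then

$$E(V-V')e_z=\gamma P_z(Vq_1-V'q)\quad\text{for all }z.$$

By hypothesis, $Vq_1-V'q$ is constant. So all entries of $V-V'$ are equal, and $V(q-q_1)$ is constant. Conversely, if $V(q-q_1)$ is constant, then $L_{q_1}V-L_qV$ is a constant reward, which lies in $\operatorname{Im}L_q$. Thus

$$L_{q_1}V\in\operatorname{Im}L_q\iff V(q-q_1)\in\mathbb R\mathbf 1 .$$

Generalization therefore means that every $V$ which maps all the $q_i-q_1$ into $\mathbb R\mathbf 1$ also maps $q-q_1$ into $\mathbb R\mathbf 1$. Since $n\ge2$, this holds exactly when $q-q_1$ lies in the span of the $q_i-q_1$. ∎
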